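# Exhaustive dimension reduction from three visits per subject under normal within-subject variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sufficient dimension reduction for $n$ subjects who are observed repeatedly. The $p$ predictors consist of a subject effect of unknown law plus independent normal deviations, and the responses are conditionally independent. If the support of the projected subject effect has positive Lebesgue measure, a within-subject kernel matrix spans the whole central subspace, for every conditional distribution of the response. For a fixed low-dimensional model and well-conditioned deviations, three visits give a spectral estimator with error $O_P(\sqrt{p/n})$. Neither a marginal linearity condition nor a coverage condition is needed.

Two visits do not suffice for low-order estimators, meaning sums of terms that each involve the predictors of at most $p^\delta$ subjects. For every $a$, there are $\delta>0$ and a smooth single-index model in which all such estimators fail with $p^a$ subjects seen twice.

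We also consider normal single-index models with within-subject correlation $p^{-\alpha}$, generative exponent $k\ge3$, and conditional density comparable to the marginal density. A polynomial-time estimator succeeds above, and low-order estimators fail below, the sample-size exponent $\min\{k/2,\,1+\kappa\alpha\}$. Here $\kappa=2(k-1)$ if the inverse Hermite moment of order $k+1$ vanishes, and $\kappa=2k(k-2)/(k-1)$ otherwise.

*Key words and phrases.* Central subspace, computational lower bound, conditional density function, exhaustiveness, longitudinal data.

## 1 Introduction

A regression of a real response $Y$ on $X\in\mathbb R^p$ becomes manageable when only a few linear combinations of $X$ matter. Sufficient dimension reduction (Cook, 1998) expresses this by

$$Y\perp\!\!\!\perp X\mid B^\top X, \tag{1.1}$$

where $B$ is a $p\times d$ matrix. The smallest column space for which (1.1) holds is the central subspace $\mathcal S_{Y|X}$. A method is exhaustive if it recovers all of this space. One would like an exhaustive method that costs a single spectral decomposition and works as soon as $n$ is large compared with $p$.

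The standard methods each meet part of this aim. Sliced inverse regression (Li, 1991) attains optimal rates in high dimensions (Lin et al., 2021), but it assumes a linearity condition on $X$ and a coverage condition, which postulates exhaustiveness. Second-moment methods (Cook and Weisberg, 1991; Li and Wang, 2007) weaken the coverage condition without removing it. The methods of Xia (2007) and Ma and Zhu (2013) avoid both conditions, at the price of smoothing in the predictors and iterative fitting, with theory for fixed $p$.

There is evidence that independent observations cannot deliver the whole aim. For standard normal $X$ and $d=1$, let $k$ be the lowest order at which a moment of $X$ given $Y$ depends on $Y$. This *generative exponent* can be arbitrarily large. Damian et al. (2024) showed that low-degree and statistical query algorithms need about $p^{k/2}$ observations. Damian, Lee and Bruna (2025) extended the low-degree bound, with a matching estimator, to several indices.

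Our starting point is the proposal of Zhang, He, Lu and Wen (2018). They observed that, by Stein's (1981) identity, the moment $\mathrm E\{XK_h(Y-y)\}$ gives the average derivative of the conditional density under normality, with no smoothing in $X$. Their kernel matrix averages the outer product of this vector with itself. Its columns lie in $\mathcal S_{Y|X}$ but need not span it, because derivatives of opposite signs cancel before the product is taken. They list longitudinal data among the topics for further work.

We show that longitudinal data can prevent this cancellation. When the two factors come from the same subject, the derivative is squared before it is averaged over subjects. For predictors of the form $X_t=U+Z_t$, with independent normal $Z_t$ and conditionally independent responses, we obtain three results.

1. **Three visits suffice.** Under a support condition on $U$, the new kernel matrix spans the central subspace for every link and every $d$. If the covariance of $Z_t$ is well conditioned, the matrix is estimable at rate $\sqrt{p/n}$. The law of $U$ is unknown and need not have any moments (Theorems 2.1 and 2.2).
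2. **Two visits do not suffice for low-order estimators.** For every $a$, there is a model in which three visits give consistency when $n/p\to\infty$, whereas low-order estimators fail with two visits and $n=p^a$ (Theorem 2.3).
3. **The cost of weak correlation has an exact exponent.** For normal single-index models with $k\ge3$ and a density ratio bounded above and below, a polynomial-time upper bound matches the lower bound for low-order estimators. The exponent depends on the inverse moment of order $k+1$, and not only on $k$ (Theorem 2.4).

Several ingredients have antecedents. Chiaromonte, Cook and Li (2002) and Luo and Guo (2023) combine inverse regressions over finitely many subpopulations. Li and Yin (2009) and Bi and Qu (2015) develop dimension reduction for longitudinal data. Kong et al. (2020) multiply two within-task estimates to find a subspace in mixed linear regression. Random shifts and derivatives of Gaussian-smoothed functions are used by Mossel and Neeman (2018) and, with chosen queries, by De, Mossel and Neeman (2021). Cornacchia, Mikulincer and Mossel (2025) show that a random shift makes normal single-index models easy. Dependence between observations is known to help in Boolean learning (Bshouty et al., 2005; Cornacchia, Mikulincer and Mossel, 2026). To our knowledge, neither the threshold of three visits nor the exponent in the correlation has appeared before.

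Section 2 presents the method at the population and sample levels, followed by the lower bounds. Section 3 works out two examples, and Section 4 discusses the limitations. The proofs are collected in the Appendix.

## 2 Methodology development

### 2.1 The population level

A subject provides observations $(X_t,Y_t)$, $t=1,\dots,T$, and the subjects are i.i.d. Each subject has a latent predictor effect $U\in\mathbb R^p$. It may also have a latent response effect $b$, with values in a standard Borel space, so that the link may differ between subjects.

- **(A1)** $X_t=U+Z_t$, where $Z_1,\dots,Z_T$ are i.i.d. $N(0,\Sigma)$ and independent of $(U,b)$, and $\Sigma$ is positive definite. Given $(U,b,Z_1,\dots,Z_T)$, the responses are independent, and $Y_t$ has distribution $P_b(\cdot\mid X_t)$ for some Markov kernel $P_b$.

Let $\mathcal S=\operatorname{span}(B)$, with $B^\top B=I_d$, be the smallest subspace such that $Y_t\perp\!\!\!\perp X_t\mid(B^\top X_t,b)$. It exists under (A1), as shown in Appendix A.1. When there is no response effect, $\mathcal S=\mathcal S_{Y|X}$. We use two further conditions.

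- **(A2)** For almost every $b$, the support of the conditional law of $B^\top U$ given $b$ has positive Lebesgue measure in $\mathbb R^d$.
- **(A3)** The eigenvalues of $\Sigma$ lie in $[1/c_0,c_0]$.

Condition (A2) holds, for example, whenever $U$ has a conditional density given $b$. These conditions do not imply the linearity condition for $X_t$.

Let $\varphi$ be the standard normal density, fix any $h>0$, and put $K_h(y)=\varphi(y/h)/h$. With $c_h=2\sqrt\pi\,h$, define

$$w(y,y')=c_h\int K_h(y-s)K_h(y'-s)\,ds=\exp\{-(y-y')^2/(4h^2)\}.$$

The smoothed conditional density of the response within a subject is

$$G_{b,s}(u)=\mathrm E_Z\int K_h(y-s)\,P_b(dy\mid u+Z),\qquad Z\sim N(0,\Sigma).$$

Differentiating the normal density gives Stein's identity within a subject:

$$\mathrm E\{Z_tK_h(Y_t-s)\mid U,b\}=\Sigma\nabla G_{b,s}(U). \tag{2.1}$$

Two visits provide two conditionally independent copies of the variable on the left. The deviations $Z_t$ are unobserved, and the third visit serves to eliminate $U$. Define

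$$\mathbf D_h=\mathrm E\big[\{(X_1-X_3)(X_2-X_3)^\top-\Sigma\}\,w(Y_1,Y_2)\big],\qquad \mathbf V_h=\Sigma^{-1}\mathbf D_h\Sigma^{-1}. \tag{2.2}$$

**Theorem 2.1.** *Under (A1) and (A2), with $T\ge3$, for every $h>0$,*

$$\mathbf V_h=c_h\,\mathrm E\int\nabla G_{b,s}(U)\,\nabla G_{b,s}(U)^\top ds \qquad\text{and}\qquad \operatorname{span}(\mathbf V_h)=\mathcal S. \tag{2.3}$$

The response may be discrete or continuous, and the link need not be smooth. The bandwidth stays fixed, and $Y_3$ is not used.

If $U$ is constant and $b$ is absent, $\mathbf V_h$ reduces to the matrix of Zhang et al. (2018), apart from the weighting in $s$. That matrix vanishes for links that are even about the mean of $X$. Some condition such as (A2) is therefore necessary.

### 2.2 Estimation procedures and asymptotic results

For subject $i$, let $w_i=w(Y_{i1},Y_{i2})$, and let $\mathbf W_i$ be the symmetric part of $(X_{i1}-X_{i3})(X_{i2}-X_{i3})^\top$. Define

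$$\hat\Sigma=\frac1{2n}\sum_{i=1}^n(X_{i1}-X_{i2})(X_{i1}-X_{i2})^\top,\qquad \hat{\mathbf V}_h=\hat\Sigma^{-1}\Big\{\frac1n\sum_{i=1}^nw_i(\mathbf W_i-\hat\Sigma)\Big\}\hat\Sigma^{-1}.$$

Let $\hat P$ be the projection onto the $d$ leading eigenvectors of $\hat{\mathbf V}_h$. Let $\hat d$ be the number of its eigenvalues that exceed $(p/n)^{1/4}$. Write $\lambda$ for the $d$th largest eigenvalue of $\mathbf V_h$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 2.2.** *Assume (A1)–(A3), $T\ge3$ and $d\ge1$. Then $\lambda>0$. There is a constant $C$, depending only on $c_0$, such that for $x>0$ and $n\ge C(p+x)$, with probability at least $1-6e^{-x}$,*

$$\|\hat{\mathbf V}_h-\mathbf V_h\|\le C\sqrt{\frac{p+x}{n}},\qquad \|\hat P-BB^\top\|\le\frac{2C}{\lambda}\sqrt{\frac{p+x}{n}}.$$

*If $p/n\to0$ and $\lambda\ge2(p/n)^{1/4}$, then $\Pr(\hat d=d)\to1$.*

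By (2.3), $\lambda$ is determined by $h$ and the low-dimensional model, that is, by the link, $B^\top\Sigma B$ and the law of $(B^\top U,b)$. When these are fixed, $\lambda$ does not change with $p$. Both $d$ and $\mathcal S$ are then estimated consistently whenever $n/p\to\infty$.

### 2.3 The necessity of the third visit

We now take $d=1$ and $\mathcal S=\operatorname{span}(\beta)$ with $\|\beta\|=1$, and there is no response effect. Let $\mathbf X_i\in\mathbb R^{p\times T}$ and $\mathbf Y_i\in\mathbb R^T$ collect the data of subject $i$. An estimator of $\beta\beta^\top$ has *order at most $M$* if it has the form

$$\tilde P=\sum_{A\subseteq\{1,\dots,n\},\ |A|\le M}g_A\big((\mathbf X_i)_{i\in A};\,\mathbf Y_1,\dots,\mathbf Y_n\big), \tag{2.4}$$

where the $g_A$ are arbitrary square-integrable matrix-valued functions.

This class contains all square-integrable $U$- and $V$-statistics of order $M$ and all polynomials of degree $M$ in the predictors. The responses may enter in any way, for instance through slices, ranks or kernels. The class is a version of the low coordinate degree model of Kunisky (2025). Define

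$$\mathcal R(n,T,M)=\inf_{\tilde P}\mathrm E\|\tilde P-\beta\beta^\top\|_F^2,$$

where the infimum is over (2.4) and $\beta$ is uniform on $\{\pm p^{-1/2}\}^p$. Everything except $\beta$ is treated as known. The estimator $\tilde P=0$ has risk $1$.

Consider model (A1) with $\Sigma=I_p$, and with subject effect and conditional density

$$U=u\beta+(I_p-\beta\beta^\top)U_0,\qquad f(y\mid x)=\varphi(y)\{1+F(\beta^\top x)\tanh y\}, \tag{2.5}$$

where $u\sim\mu$ and $U_0\sim N(0,I_p)$ are independent.

**Theorem 2.3.** *For every integer $a\ge1$, there exist a finite mixture $\mu$ of nondegenerate normal laws, a nonzero $F\in C_c^\infty(\mathbb R)$ with $|F|\le1/2$, and $\delta>0$, none depending on $p$, such that model (2.5) has the following properties as $p\to\infty$.*

1. *With three visits, $\|\hat P-\beta\beta^\top\|=O_P(\sqrt{p/n})$ when $n/p\to\infty$. Also, $\mathcal R(n,3,M)\to0$ if $n\ge p^{1+\epsilon}$ for a fixed $\epsilon>0$ and $M$ is an integer greater than $1/\epsilon$.*
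2. *With two visits, $\mathcal R(n,2,M)\ge1-2/p$ for all $n\le p^a$ and $M\le p^\delta$, once $p$ is large.*

Thus, within one class of estimators, a third measurement of the predictors can be worth more than any prescribed polynomial number of subjects.

If the law of the predictors were known and easy to sample conditionally, one could simulate $X_3$ given $(X_1,X_2)$. In (2.5), this conditional law itself depends on $\beta$.

### 2.4 Weak within-subject correlation

We next ask how much dependence is needed. Let

$$U\sim N(0,\rho I_p),\qquad\Sigma=(1-\rho)I_p,\qquad\rho=p^{-\alpha},\quad\alpha>0. \tag{2.6}$$

Then each $X_t$ is standard normal. Suppose that the law of $Y_t$ given $z=\beta^\top X_t$ does not depend on $p$. Let $H_j$ be the monic Hermite polynomials, and put

$$\zeta_j(Y)=\mathrm E\{H_j(z)\mid Y\},\qquad k=\min\{j\ge1:\zeta_j\ne0\text{ in }L^2\}.$$

For $k\ge3$, define

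$$\nu=\min\Big\{\frac k2,\ 1+\kappa\alpha\Big\},\qquad \kappa=\begin{cases}2(k-1),&\zeta_{k+1}=0,\\[2pt] 2k(k-2)/(k-1),&\zeta_{k+1}\ne0.\end{cases} \tag{2.7}$$

The lower bound uses one more condition.

- **(A4)** The conditional law of $Y$ given $z$ has a density $r(z,y)$ with respect to the marginal law of $Y$, and $c\le r\le1/c$ for some $c>0$.

**Theorem 2.4.** *Consider the single-index model (A1) under (2.6), without a response effect. Fix $T\ge2$, $\alpha>0$, $\epsilon\in(0,1)$ and a link with $3\le k<\infty$, and let $p\to\infty$.*

1. *If $n\ge p^{\nu+\epsilon}$, a randomized polynomial-time estimator returns a unit vector $\hat\beta$ with $|\hat\beta^\top\beta|\to1$ in probability. It uses $\rho$, $\epsilon$, $k$ and $\kappa$, but no other knowledge of the link.*
2. *Under (A4), there is $\delta>0$ such that $\mathcal R(n,T,M)\to1$ whenever $n\le p^{\nu-\epsilon}$ and $M\le p^\delta$.*

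Suppose that $\nu<k/2$. When $\zeta_{k+1}=0$, the estimator of Section 2.2 attains the exponent $\nu$. When $\zeta_{k+1}\ne0$, a pair of responses also carries a first-moment signal of size $\rho^k$. This signal is too weak to give consistency near the threshold, but it supplies a starting value from which an iteration converges. This accounts for the smaller value of $\kappa$.

## 3 Examples

Both examples are exact calculations.

**Example 1.** Let $Y$ be the sign of the product of the first $d\ge2$ predictors. For standard normal predictors, every inverse moment of order below $d$ is independent of $Y$. In particular, $\mathrm E\{XK_h(Y-y)\}=0$.

Now take $U\sim N(0,\rho I_p)$ and $\Sigma=(1-\rho)I_p$ with fixed $\rho\in(0,1)$. Then $\mathrm E(Y\mid U)=\prod_{j\le d}\psi(U_j)$, where $\psi$ is odd and

$$\mathrm E\psi(U_1)^2=\frac2\pi\arcsin\rho,\qquad \mathrm E\psi'(U_1)^2=\frac{2}{\pi\sqrt{1-\rho^2}}.$$

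On $\{\pm1\}^2$, the weight $w(y,y')$ equals a constant plus $(1-e^{-1/h^2})yy'/2$. Hence

$$\mathbf V_h=\frac{1-e^{-1/h^2}}{\pi\sqrt{1-\rho^2}}\Big(\frac2\pi\arcsin\rho\Big)^{d-1}BB^\top.$$

For fixed $d$, all directions are recovered at rate $\sqrt{p/n}$.

**Example 2.** Take the conditional density in (2.5), with $|F|\le1/2$, under the design (2.6). Condition (A4) holds with $c=1/3$. For $j\ge1$, we have $\zeta_j=0$ exactly when $\mathrm E\{F(z)H_j(z)\}=0$.

Any finite list of these coefficients can be prescribed up to scale, so both cases of (2.7) occur for every $k\ge3$. For $k=3$, the two exponents are $\min\{3/2,1+4\alpha\}$ and $\min\{3/2,1+3\alpha\}$. Two links with the same exponent for independent observations can therefore have different exponents for repeated measurements.

## 4 Discussion and further research

Under (A1)–(A3), forming the product of two Stein identities within a subject turns a moment method into an exhaustive estimator. For low-order estimators, three is the smallest number of visits at which a nearly linear number of subjects suffices in general.

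The results have four main limitations. The deviations have a common nonsingular normal law, which excludes covariates that are constant in time. The eigenvalue $\lambda$ can be small when $d$ is large, as Example 1 shows. The lower bounds concern the class (2.4) and are not statements about all polynomial-time algorithms. Finally, Theorem 2.4 treats one index and a fixed number of visits. We do not know the exponent for several indices or for growing $T$.

## Appendix

Below, $C$ and $c'$ denote positive constants that do not depend on $n$ or $p$ and may change from line to line.

### A.1 Proof of Theorem 2.1

**Proof.** *Step 1.* Let $\mathcal N$ be the set of $v\in\mathbb R^p$ with the following property. For almost every $b$, for every real $t$ and every Borel set $A$,

$$P_b(A\mid x+tv)=P_b(A\mid x)\quad\text{for Lebesgue-almost every }x.$$

This set is a linear subspace. Given $b$, the vector $X_1$ has a positive density. Hence $Y_1\perp\!\!\!\perp X_1\mid(B_1^\top X_1,b)$ holds exactly when $\operatorname{span}(B_1)^\perp\subseteq\mathcal N$. Thus $\mathcal S$ exists and equals $\mathcal N^\perp$.

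*Step 2.* We have $X_t-X_3=Z_t-Z_3$, and $Z_3$ is independent of $(Z_1,Z_2,Y_1,Y_2)$. Therefore

$$\mathbf D_h=\mathrm E\{Z_1Z_2^\top w(Y_1,Y_2)\}.$$

Insert the integral defining $w$. Fubini's theorem applies because its integrand is nonnegative and $w\le1$. Conditional independence given $(U,b)$ and (2.1) now give the formula in (2.3).

For almost every $b$, the function $G_{b,s}$ is invariant under translations in $\mathcal N$, so it depends only on $B^\top u$. Consequently $\operatorname{span}(\mathbf V_h)\subseteq\mathcal S$.

*Step 3.* Suppose that $v^\top\mathbf V_hv=0$. For almost every $(b,s)$, we then have $v^\top\nabla G_{b,s}(U)=0$ almost surely given $b$.

The Gaussian convolution of a bounded function is real analytic. Thus $v^\top\nabla G_{b,s}(u)$ is an analytic function of $B^\top u$ that vanishes on the conditional support of $B^\top U$. A nonzero analytic function has a zero set of Lebesgue measure zero. By (A2), this function vanishes identically.

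It follows that, for almost every $b$ and all $u,t$, we have $G_{b,s}(u+tv)=G_{b,s}(u)$ for almost every $s$. As a function of $s$, $G_{b,s}(u)$ is the convolution of $K_h$ with the probability measure $\mathrm E_ZP_b(\cdot\mid u+Z)$. The Fourier transform of $K_h$ has no zeros, so

$$\mathrm E_Z\{P_b(A\mid u+tv+Z)-P_b(A\mid u+Z)\}=0$$

for all $u$, $t$ and $A$. Completeness of the normal location family gives $v\in\mathcal N$. Hence $\ker\mathbf V_h=\mathcal S^\perp$. $\square$

### A.2 Proof of Theorem 2.2

**Proof.** Theorem 2.1 gives $\lambda>0$. For a unit vector $v$,

$$|v^\top w_i\mathbf W_iv|\le|v^\top(Z_{i1}-Z_{i3})|\,|v^\top(Z_{i2}-Z_{i3})|.$$

The right side has sub-exponential norm at most $C$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^p$ points. Bernstein's inequality and a union bound (Vershynin, 2018, Sections 2.8 and 4.4) therefore give, for every $x>0$,

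$$\Pr\Big\{\Big\|\frac1n\sum_iw_i\mathbf W_i-\mathrm Ew_1\mathbf W_1\Big\|>C\Big(\sqrt{\frac{p+x}n}+\frac{p+x}n\Big)\Big\}\le2e^{-x}. \tag{A.1}$$

The same bound holds for $\hat\Sigma-\Sigma$ and for $n^{-1}\sum_iw_i-\mathrm Ew_1$. Outside the three exceptional events, $n\ge C(p+x)$ ensures that $\|\hat\Sigma^{-1}\|\le2c_0$. Since $\|\mathbf D_h\|\le c_0$ and $\hat\Sigma^{-1}-\Sigma^{-1}=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}$, the bound on $\Delta=\|\hat{\mathbf V}_h-\mathbf V_h\|$ follows.

If $\Delta\le\lambda/2$, the $d$ leading eigenvalues of $\hat{\mathbf V}_h$ are at least $\lambda/2$. Moreover,

$$(I_p-BB^\top)\hat{\mathbf V}_h\hat P=(I_p-BB^\top)(\hat{\mathbf V}_h-\mathbf V_h)\hat P.$$

The two projections have equal rank, so $\|\hat P-BB^\top\|=\|(I_p-BB^\top)\hat P\|\le2\Delta/\lambda$. If $\Delta>\lambda/2$, this inequality is trivial.

Finally, suppose that $p/n\to0$ and $\lambda\ge2(p/n)^{1/4}$. Weyl's inequality gives $\hat d=d$ whenever $\Delta<(p/n)^{1/4}$, and the probability of this event tends to one. $\square$

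### A.3 A lower bound for low-order estimators

The next lemma adapts the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025), to the class (2.4). Tsirkas, Wang and Zadik (2026) give a related criterion for additive Gaussian models.

Let $Q$ be the law of a $p\times T$ matrix with i.i.d. $N(0,R)$ rows, where $R$ is positive definite. Suppose that the law of $\mathbf Y$ does not depend on $\beta$. Suppose also that, given $\beta$ and $\mathbf Y=\mathbf y$, the matrix $\mathbf X$ has $Q$-density

$$r_{\mathbf y}(\mathbf X^\top\beta),\qquad c\le r_{\mathbf y}\le1/c. \tag{A.2}$$

Let $r_{\mathbf y,\ell}$ be the Hermite component of degree $\ell$ of $r_{\mathbf y}$ in $L^2(N(0,R))$, and put

$$\omega_\ell=\mathrm E\|r_{\mathbf Y,\ell}\|_{L^2}^2,\qquad\Phi(q)=\sum_{\ell\ge1}\omega_\ell q^\ell.$$

By Parseval's identity, $\Phi(1)\le1/c$.

**Lemma A.1.** *Fix $c,\epsilon\in(0,1)$ and an integer $a\ge1$. There exist $\delta>0$ and $p_0$ with the following property. If $p\ge p_0$, $n\le p^a$, and*

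$$n\Phi(q)\le p^{1-\epsilon}q^2\quad\text{for some }q\in[p^{-1/2},1],$$

*then $\mathcal R(n,T,M)\ge1-2q^2$ for $M\le p^\delta$.*

**Proof.** *Step 1: reduction to cumulants.* Condition on all the responses, which leaves the law of $\beta$ unchanged. Put $L_i=r_{\mathbf Y_i}(\mathbf X_i^\top\beta)$ and $\xi_i=L_i-1$.

With the $\mathbf X_i$ held fixed, let $\mathbf C_A$ be the joint cumulant of $\beta\beta^\top$ and $(\xi_i)_{i\in A}$ under the prior, taken entrywise. By multilinearity, $\mathbf C_A$ has $Q$-integral zero in each $\mathbf X_i$ with $i\in A$. Grouping the moment–cumulant formula by the block that contains $\beta\beta^\top$ gives

$$\mathrm E_\beta\Big(\beta\beta^\top\prod_{i\in A'}\xi_i\Big)=\sum_{A\subseteq A'}\mathbf C_A\,\mathrm E_\beta\prod_{i\in A'\setminus A}\xi_i. \tag{A.3}$$

Define a function of the data and of $\beta$ by

$$\Xi=\sum_{|A|\le M}\mathbf C_A\Big/\prod_{i\in A}L_i.$$

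We claim that $\mathrm E\langle\Xi,\tilde P\rangle=\mathrm E\langle\beta\beta^\top,\tilde P\rangle$ for every $\tilde P$ of the form (2.4), where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

By (A.2), each $g_A$ is square integrable under $Q^n$. By the Hoeffding decomposition, it suffices to consider a function $g$ of $(\mathbf X_i)_{i\in A'}$, with $|A'|\le M$, whose $Q$-integral in each of these arguments is zero. We have

$$\mathrm E\langle\Xi,g\rangle=\sum_{|A|\le M}\mathrm E_\beta\int\langle\mathbf C_A,g\rangle\prod_{i\notin A}L_i\,dQ^n.$$

A term with $A\not\subseteq A'$ vanishes on integrating a variable in $A\setminus A'$. In the remaining terms, the factors with $i\notin A'$ integrate to one. The factors with $i\in A'\setminus A$ may be replaced by $\xi_i$, because $g$ is centred in $\mathbf X_i$. By (A.3), the sum equals

$$\mathrm E_\beta\int\langle\beta\beta^\top,g\rangle\prod_{i\in A'}\xi_i\,dQ^n=\mathrm E\langle\beta\beta^\top,g\rangle.$$

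This proves the claim. It follows that

$$\mathrm E\|\tilde P-\beta\beta^\top\|_F^2=1-\mathrm E\|\Xi\|_F^2+\mathrm E\|\tilde P-\Xi\|_F^2\ge1-\mathrm E\|\Xi\|_F^2.$$

Given $\beta$, the summands of $\Xi$ are orthogonal. Indeed, if $i$ belongs to exactly one of two index sets, the density $L_i$ cancels the denominator, and the integral over $\mathbf X_i$ is zero. Using $L_i\ge c$ and averaging over the responses, we obtain

$$1-\mathcal R(n,T,M)\le\frac1p+\sum_{N=1}^{\min(M,n)}(n/c)^NS_N,\qquad S_N=\mathrm E\int\|\mathbf C_{\{1,\dots,N\}}\|_F^2\,dQ^N. \tag{A.4}$$

The first term is $\|\mathbf C_\emptyset\|_F^2=\|I_p/p\|_F^2$.

*Step 2: expansion of $S_N$.* For a partition $\mathcal B$ of $\{0,\dots,N\}$, let $\sigma_{\mathcal B}$ be the law of $(\beta^{(0)},\dots,\beta^{(N)})$ obtained by drawing one vector from the prior independently for each block. Joint cumulants are integrals of products against the signed measure

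$$\sigma=\sum_{\mathcal B}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\,\sigma_{\mathcal B}.$$

Its total variation is at most the number of ordered partitions, and hence at most $(N+1)^{N+1}$.

Under $Q$, the vectors $\mathbf X^\top\beta$ and $\mathbf X^\top\tilde\beta$ have cross-covariance $(\beta^\top\tilde\beta)R$. Mehler's formula therefore gives $\mathrm E\int\xi_i(\beta)\xi_i(\tilde\beta)\,dQ=\Phi(\beta^\top\tilde\beta)$. Write $m_i=\beta^{(i)\top}\tilde\beta^{(i)}$ and $\ell_0=2$. Then

$$S_N=\sum_{\ell_1,\dots,\ell_N\ge1}\omega_{\ell_1}\cdots\omega_{\ell_N}\,\Theta(\boldsymbol\ell),\qquad\Theta(\boldsymbol\ell)=\iint\prod_{i=0}^Nm_i^{\ell_i}\,d\sigma\,d\sigma.$$

*Step 3: two bounds on $\Theta$.* Let $\bar\ell=\sum_{i=0}^N\ell_i$. Expanding the inner products writes $\Theta(\boldsymbol\ell)$ as a sum over arrays of $\bar\ell$ coordinate indices. Each term is the squared joint cumulant of $N+1$ monomials in $\beta$, of degrees $\ell_0,\dots,\ell_N$. Each is at most $(N+1)^{2N+2}p^{-\bar\ell}$.

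Suppose that a nonzero term uses $v$ distinct coordinates. By sign symmetry, every coordinate occurs an even number of times, so $v\le\bar\ell/2$. The coordinates of $\beta$ are independent, so the bipartite graph joining each monomial to its coordinates must be connected. This graph has $N+1+v$ vertices and at most $\bar\ell$ edges, so $v\le\bar\ell-N$.

Write $pq^2=p^\vartheta$ with $\vartheta\in[0,1]$. The two inequalities give

$$v\le v_*=(1-\vartheta)\bar\ell/2+\vartheta(\bar\ell-N).$$

At most $\bar\ell^{\,\bar\ell}p^{v_*}$ arrays use no more than $v_*$ coordinates. Hence

$$\Theta(\boldsymbol\ell)\le(N+1)^{2N+2}\,\bar\ell^{\,\bar\ell}\,q^{\bar\ell}(pq^2)^{-N}. \tag{A.5}$$

For the second bound, let $J=a+2$. Under each $\sigma_{\mathcal B}\otimes\sigma_{\mathcal B'}$, every $m_i$ is distributed as the average $m$ of $p$ independent signs. If $\bar\ell>2JN$, then Hölder's inequality, the bound $|m|\le1$ and Khintchine's inequality give

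$$\Theta(\boldsymbol\ell)\le(N+1)^{2N+2}\,\mathrm E|m|^{2JN}\le(N+1)^{2N+2}(2JN/p)^{JN}. \tag{A.6}$$

*Step 4: summation.* Use (A.5) when $\bar\ell\le2JN$ and (A.6) otherwise. Put $\Gamma=c^{-2}(2M)^4(2JM)^{2J}$. For $1\le N\le M$,

$$(n/c)^NS_N\le q^2\Big\{\frac{\Gamma n\Phi(q)}{pq^2}\Big\}^N+\Big(\frac{\Gamma n}{p^J}\Big)^N.$$

Take $\delta=\epsilon/(4J+8)$, so that $\Gamma\le Cp^{\epsilon/2}$. The right side of (A.4) is then at most $p^{-1}+Cq^2p^{-\epsilon/2}+Cp^{-3/2}$. Since $q^2\ge1/p$, this is at most $2q^2$ for large $p$. $\square$

### A.4 Proof of Theorem 2.3

**Proof.** Write $z_t=\beta^\top X_t=u+e_t$, where the $e_t$ are independent standard normal variables. If $u$ were standard normal, $(z_1,z_2)$ would be $N(0,R)$ with $R_{11}=R_{22}=2$ and $R_{12}=1$.

Let $\mathcal P$ be the space of polynomials in $(z_1,z_2)$ that have degree at most $2a$ and mean zero under $N(0,R)$. Let $\mathcal P_s$ be its subspace of symmetric polynomials. We construct $\mu$ and $F$ such that

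$$\mathrm E\{P(z_1,z_2)\mid Y_1,Y_2\}=0\qquad\text{for all }P\in\mathcal P. \tag{A.7}$$

The use of quadrature to hide a direction follows Diakonikolas, Kane and Stewart (2017). Here the constraints are quadratic in the link, and the subject effect must also satisfy (A2).

*Step 1: a solution with a discrete subject effect.* Let $\mu_+$ and $\mu_-$ be the Gauss–Hermite quadrature laws with $2a+1$ and $2a+2$ nodes. They have positive weights and match the first $2a$ standard normal moments. Their supports are disjoint, since consecutive Hermite polynomials have no common zero. Write $\mathrm E_\pm$ for expectation when $u\sim\mu_\pm$, and put $\mu_0=(\mu_++\mu_-)/2$.

The functions $z^j\varphi(z-u)$, for $0\le j\le2a$ and $u$ a node of $\mu_0$, are linearly independent. Hence there is a finite-dimensional space $\mathcal F\subset C_c^\infty(\mathbb R)$ on which the numbers $\int F(z)z^j\varphi(z-u)\,dz$ can be prescribed arbitrarily. Choose $F_0\in\mathcal F$ such that

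$$\mathrm E\{z_1^jF_0(z_1)\mid u\}=\pm\mathrm E(z_1^j\mid u),\qquad u\in\operatorname{supp}\mu_\pm,\quad0\le j\le2a. \tag{A.8}$$

In particular, $F_0\ne0$.

For $\eta\in[0,1/2]$, define

$$\mu_\eta=(1-\eta)\int N(\sqrt{1-\eta}\,u,\ \eta)\,\mu_0(du)+\eta N(0,1).$$

This law matches the first $2a$ standard normal moments. Write $\mathrm E_\eta$ for expectation when $u\sim\mu_\eta$, so that $\mathrm E_\eta P=0$ for $P\in\mathcal P$. Define $\Lambda_\eta:\mathcal F\to\mathcal P^*\times\mathcal P_s^*$ by

$$\Lambda_\eta(F)=\big(P\mapsto\mathrm E_\eta\{P\,F(z_1)\},\ \ P\mapsto\mathrm E_\eta\{P\,F(z_1)F(z_2)\}\big).$$

This is a polynomial map whose coefficients are continuous in $\eta$. By (A.8) and independence given $u$, the two components of $\Lambda_0(F_0)$ send $P$ to $(\mathrm E_+P-\mathrm E_-P)/2$ and $(\mathrm E_+P+\mathrm E_-P)/2$. Both are zero.

*Step 2: perturbation to a positive density.* For $\dot F\in\mathcal F$, put $\chi_\pm(P)=\mathrm E_\pm\{P\,\dot F(z_1)\}$. By (A.8), the derivative of $\Lambda_0$ at $F_0$ in the direction $\dot F$ is

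$$\big((\chi_++\chi_-)/2,\ \ (\chi_+-\chi_-)|_{\mathcal P_s}\big).$$

We show that $\dot F\mapsto(\chi_+,\chi_-)$ maps onto $\mathcal P^*\times\mathcal P^*$, which makes this derivative surjective.

Suppose that $\chi_+(P_+)+\chi_-(P_-)=0$ for all $\dot F\in\mathcal F$, and put $\bar P_\pm(z,u)=\mathrm EP_\pm(z,u+e_2)$. By the choice of $\mathcal F$, the polynomial $\bar P_\pm(\cdot,u)$ is zero at every node $u$ of $\mu_\pm$. There are more than $2a$ such nodes, so $\bar P_\pm=0$. The highest-degree parts of $\bar P_\pm$ and $P_\pm$ agree, and hence $P_\pm=0$. This proves surjectivity.

By the implicit function theorem with the continuous parameter $\eta$, there are $\eta>0$ and a nonzero $F\in\mathcal F$ with $\Lambda_\eta(F)=0$. Each component of $\Lambda_\eta$ is homogeneous in $F$, so we may rescale to obtain $|F|\le1/2$. Set $\mu=\mu_\eta$.

By exchangeability, every $P\in\mathcal P$ is now orthogonal to $1$, $F(z_1)$, $F(z_2)$ and $F(z_1)F(z_2)$. It is therefore orthogonal to $\prod_{t=1}^2\{1+F(z_t)\tanh y_t\}$ for all $y_1,y_2$. This proves (A.7).

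*Step 3: two visits.* The component of $\mathbf X$ orthogonal to $\beta$ has the same law as under $Q$, and it is independent of $(z_1,z_2,Y_1,Y_2)$. Let $p_\mu$ be the density of $(z_1,z_2)$, and let $p_R$ be the $N(0,R)$ density. Then the conditional $Q$-density of $\mathbf X$ is $r_{\mathbf y}(\mathbf X^\top\beta)$, where

$$r_{\mathbf y}(z)=\frac{p_\mu(z)}{p_R(z)}\cdot\frac{\prod_t\{1+F(z_t)\tanh y_t\}}{\mathrm E\prod_t\{1+F(z_t)\tanh y_t\}}.$$

The density of $\mu$ with respect to $N(0,1)$ is at least $\eta$. It is bounded above because the other mixture components have variance less than one. The same bounds pass to $p_\mu/p_R$, and the second factor lies in $[1/9,9]$. Thus (A.2) holds.

By (A.7), $\omega_1=\dots=\omega_{2a}=0$. With $q=p^{-1/2}$ and $n\le p^a$, we get $n\Phi(q)\le Cp^{-1/2}$. Lemma A.1 with $\epsilon=1/4$ proves part 2.

*Step 4: three visits.* The law $\mu$ has a positive density, and $F$ is not constant. Thus $\mathcal S=\operatorname{span}(\beta)$, and $\mathbf V_h=\lambda\beta\beta^\top$ with $\lambda>0$ independent of $p$ and $\beta$. Theorem 2.2 gives the first assertion of part 1.

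For the second assertion, write

$$\frac1{\lambda n}\sum_iw_i(\mathbf W_i-I_p)=\beta\beta^\top+\mathbf E.$$

Let $j=\lfloor1/\epsilon\rfloor+1\le M$. The $j$th power of this matrix is an estimator of order at most $j$. Its difference from $\beta\beta^\top$ consists of $\mathbf E^j$ and fewer than $2^j$ products of rank at most one, each containing a factor $\mathbf E$.

By (A.1) and its analogue for $n^{-1}\sum_iw_i$, we have $\mathrm E\|\mathbf E\|^{2l}\le C(p/n)^l$ for $l\le j$. The risk is therefore at most $C\{p/n+p(p/n)^j\}$, which tends to zero. $\square$

### A.5 Proof of Theorem 2.4

**Proof.** *Step 1: the lower bound.* Here $R=(1-\rho)I_T+\rho\mathbf 1\mathbf 1^\top$. For $v\in\mathbb R^T$, put

$$\Psi_{\mathbf y}(v,\rho)=\mathrm E\prod_{t=1}^Tr(v_t+z_t,y_t),\qquad z\sim N(0,R).$$

Then (A.2) holds with $r_{\mathbf y}(z)=\prod_tr(z_t,y_t)/\Psi_{\mathbf y}(0,\rho)$ and with $c^{2T}$ in place of $c$.

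Take $|\rho|\le1/(2T)$. Differentiating the normal density shows that each partial derivative of $\Psi_{\mathbf y}$ is bounded uniformly in $\mathbf y$, $v$ and $\rho$. It also gives

$$\partial_\rho\Psi_{\mathbf y}=\sum_{t<t'}\partial_{v_t}\partial_{v_{t'}}\Psi_{\mathbf y},\qquad\partial_v^{\mathbf j}\Psi_{\mathbf y}(0,0)=\prod_t\zeta_{j_t}(y_t),$$

where $\zeta_0=1$. In the coordinates $R^{-1/2}z$, the Hermite coefficients of $r_{\mathbf y}$ of degree $\ell$ are, up to normalizing constants, the derivatives of order $\ell$ at zero of $v\mapsto\Psi_{\mathbf y}(R^{1/2}v,\rho)/\Psi_{\mathbf y}(0,\rho)$. Thus, for fixed $\ell$,

$$\|r_{\mathbf y,\ell}\|_{L^2}^2\le C\sum_{|\mathbf j|=\ell}|\partial_v^{\mathbf j}\Psi_{\mathbf y}(0,\rho)|^2.$$

Let $1\le\ell<k$ and $|\mathbf j|=\ell$. The derivative $\partial_\rho^s\partial_v^{\mathbf j}\Psi_{\mathbf y}(0,0)$ is a sum of products $\prod_t\zeta_{i_t}(y_t)$ with $\sum_ti_t=\ell+2s$. For almost every $\mathbf y$, such a product vanishes unless every positive $i_t$ is at least $k$. This is impossible when $s=0$. When $s\ge1$, at least two of the $i_t$ are positive, so a nonzero product requires $\ell+2s\ge2k$. Taylor's theorem in $\rho$ gives

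$$\omega_1\le C\rho^{2k},\qquad\omega_\ell\le C\rho^{2k-\ell}\quad(2\le\ell<k).$$

When $\ell=1$ and $s=k$, the positive indices must be $k$ and $k+1$, since $2k+1<3k$. If $\zeta_{k+1}=0$, this derivative also vanishes, and $\omega_1\le C\rho^{2k+2}$.

Put $k'=k+1$ if $\zeta_{k+1}=0$, and $k'=k$ otherwise. For $2\le\ell<k$ and $q\le1$, the term $\rho^{2k-\ell}q^\ell$ is at most $\rho^{2k-2}q^2$ when $q\le\rho$, and at most $q^k$ when $q>\rho$. Therefore

$$\Phi(q)\le C(\rho^{2k'}q+\rho^{2k-2}q^2+q^k).$$

Choose $q=\max\{p^{-1/2},\rho^{2k'/(k-1)}\}$, which tends to zero. Then $\rho^{2k'}q\le q^k$. Since $(k+1)(k-2)\ge(k-1)^2>k(k-2)$ for $k\ge3$, we have

$$\min\{2k-2,\ 2k'(k-2)/(k-1)\}=\kappa.$$

Consequently,

$$\frac{\Phi(q)}{pq^2}\le\frac Cp(\rho^{2k-2}+q^{k-2})\le Cp^{-\nu}.$$

Lemma A.1, with $a=k$ and $\epsilon/2$ in place of $\epsilon$, proves part 2.

*Step 2: the upper bound when $\nu=k/2$.* The first visits form an i.i.d. sample with standard normal predictors. Damian, Lee and Bruna (2025, Section 4) construct a matrix $U$-statistic $\mathbf U_n$, computable in polynomial time from $k$ and a Gaussian response kernel, such that

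$$c'\beta\beta^\top\preceq\mathrm E\mathbf U_n\preceq C\beta\beta^\top.$$

They prove that $\|\mathbf U_n-\mathrm E\mathbf U_n\|\le\eta$ with probability tending to one if $n\ge C(p^{k/2}/\eta+p/\eta^2)$. Its leading eigenvector is therefore consistent when $n\ge p^{k/2+\epsilon}$. From now on, assume that $\nu=1+\kappa\alpha<k/2$.

*Step 3: the within-subject signals.* If $T=2$, generate $X_3$ from

$$N\Big(\frac\rho{1+\rho}(X_1+X_2),\ \Big(1-\frac{2\rho^2}{1+\rho}\Big)I_p\Big).$$

Then $(X_1,X_2,X_3,Y_1,Y_2)$ has the same law as with a real third visit.

Let $\gamma_j(s)=\mathrm E\{K_h(Y-s)H_j(z)\}$. This is the Gaussian convolution of the signed measure $\zeta_j(y)\Pr(Y\in dy)$. It is therefore analytic in $s$, and it is identically zero exactly when $\zeta_j=0$. Also, $|\gamma_j(s)|\le C\sqrt{j!}$.

Regard $G_s$ as a function of $u=\beta^\top U\sim N(0,\rho)$. Gaussian integration by parts gives

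$$\mathrm E\{G_s^{(i)}(u)H_j(u/\sqrt\rho)\}=\rho^{j/2}\gamma_{i+j}(s).$$

Parseval's identity and $\gamma_1=\dots=\gamma_{k-1}=0$ yield

$$\mathrm EG_s'(u)^2\ge\frac{\rho^{k-1}\gamma_k(s)^2}{(k-1)!},\qquad\mathrm E\{G_s(u)G_s'(u)\}=\frac{\rho^k\gamma_k(s)\gamma_{k+1}(s)}{k!}+O(\rho^{k+1}). \tag{A.9}$$

Integrating the first inequality over $s$ shows that $\lambda\ge c'\rho^{k-1}$. By Theorem 2.2, the leading eigenvector of $\hat{\mathbf V}_h$ is consistent if $n\ge p^{1+2(k-1)\alpha+\epsilon}$. This settles the case $\zeta_{k+1}=0$.

*Step 4: the case $\zeta_{k+1}\ne0$.* We use tensor power iteration with an informative start, as in Montanari and Richard (2014).

Draw $s\sim N(0,1)$ independently of the data. Almost surely, $\gamma_k(s)\gamma_{k+1}(s)\ne0$. By dominated convergence, it suffices to prove consistency for each such fixed $s$.

Put $j_0=\lceil1/\epsilon\rceil$, and form $j_0+1$ disjoint batches of $\lfloor n/(j_0+1)\rfloor$ subjects. In the first batch, average the vectors

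$$K_h(Y_1-s)K_h(Y_2-s)(X_1-X_3).$$

By (2.1), their mean is $(1-\rho)\mathrm E\{G_s(u)G_s'(u)\}\beta$. In each later batch, let $v$ be the preceding average normalized to unit length, and average the vectors

$$K_h(Y_1-s)\{H_{k-1}(v^\top X_1)X_1-(k-1)H_{k-2}(v^\top X_1)v\}.$$

Given $v$, their mean is $\gamma_k(s)(v^\top\beta)^{k-1}\beta$. To see this, expand $\mathrm E\{K_h(Y_1-s)\mid z\}$ in $L^2$ as $\sum_l\gamma_l(s)H_l(z)/l!$. By Stein's identity, the polynomial $H_l$ contributes $\beta\,\mathrm E\{H_l'(z)H_{k-1}(v^\top X_1)\}$. This equals $k!(v^\top\beta)^{k-1}\beta$ when $l=k$, and it is zero otherwise.

Let $m_j$ be the absolute inner product of $\beta$ with the normalized average of batch $j$, and set $m_0=\rho^{k/(k-1)}$. By (A.9) and the last calculation, the average of batch $j$ has the form $\theta_j\beta+\varepsilon_j$ with

$$|\theta_j|\ge c'm_{j-1}^{k-1}.$$

Given the earlier batches, $\varepsilon_j$ has mean zero and covariance at most $CI_p/n$. By Markov's inequality, with probability tending to one, all batches satisfy

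$$|\beta^\top\varepsilon_j|\le n^{-1/2}\log p,\qquad\|\varepsilon_j\|\le\sqrt{p/n}\,\log p.$$

On this event, whenever $|\theta_j|\sqrt{n/p}\ge2p^{-1/2}\log p$,

$$m_j\ge\frac{|\theta_j|/2}{|\theta_j|+\sqrt{p/n}\,\log p}\ge\frac14\min\Big\{1,\frac{|\theta_j|\sqrt{n/p}}{\log p}\Big\}. \tag{A.10}$$

The inequality $1+\kappa\alpha<k/2$ gives $m_0\ge p^{-1/4}$, and the assumption on $n$ gives $\sqrt{n/p}\ge p^{\epsilon/2}m_0^{-(k-2)}$. Thus $m_{j-1}\ge m_0$ implies

$$|\theta_j|\sqrt{n/p}\ge c'p^{\epsilon/2}m_{j-1}.$$

For large $p$, (A.10) then applies, and induction gives

$$m_j\ge\min\{1/4,\ p^{\epsilon/3}m_{j-1}\}\ge m_0.$$

Since $j_0\epsilon/3>1/4$, we obtain $m_{j_0}\ge1/4$. In the final batch, $|\theta_{j_0+1}|$ is bounded away from zero and $\|\varepsilon_{j_0+1}\|\to0$. Hence $m_{j_0+1}\to1$ in probability. $\square$
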